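\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CDL}{\mathrm{CDL}}

\title{Calibration for Decision Making with One Weight per Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Calibration Decision Loss (CDL) is the most that a decision maker with bounded payoffs can gain from recalibrating a sequence of predictions. \citet{hw} gave an efficient online predictor with expected CDL $O(\log T/\sqrt T)$. We give a short proof of their theorem from first principles. Our predictor keeps one weight for each pair of grid points and updates it at a constant learning rate. The proof uses no expert regret bound, minimax theorem, or representation theorem for scoring rules. On an adaptively refined grid, the same argument gives the optimal rate $O(1/\sqrt T)$ without knowledge of $T$.
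\end{abstract}

\section{Introduction}

Suppose that a forecaster announces a 30\% chance of frost on many nights, and that frost arrives on 40\% of them. A farmer who covers the crops when the chance exceeds 35\% is hurt by this error. A farmer whose threshold is 60\% is not. A biased prediction is costly only when its bias is larger than its distance to the decision threshold.

\citet{hw} capture this cost with the \emph{Calibration Decision Loss} (CDL). Replace each prediction by the frequency that actually followed it, and record the average gain of a decision maker who best responds. The CDL is the largest such gain over all decision tasks with payoffs in $[0,1]$. Their main theorem gives a polynomial-time predictor with expected CDL $O(\log T/\sqrt T)$ over $T$ adversarial rounds. No such rate is possible for the classical expected calibration error \citep{qv}.

\subsection{Results Overview}

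Our main contribution is a simple proof of this theorem at full strength (Theorem~\ref{thm:main}). The adversary is adaptive, the supremum over decision tasks is inside the expectation, and the predictor is explicit and efficient.

A variant of the predictor removes the logarithm (Theorem~\ref{thm:opt}). It matches the $\Omega(1/\sqrt T)$ lower bound noted by Hu and Wu. We are not aware of an earlier matching upper bound.

\paragraph{Technical Overview.}
Say that the value $p$ is predicted $n_p$ times and is followed by the empirical frequency $\hat p$. As the frost example suggests, what matters at a threshold at distance $d$ from $p$ is the \emph{excess bias}
\[
G_p(d)=n_p\,(|\hat p-p|-d)_+ .
\]
Hu and Wu first bound the full bias $G_p(0)$ by roughly $\alpha\sqrt{n_p}$, where $\alpha^2\approx\log T$. This is the demanding step, because the right learning rate depends on the unknown count $n_p$. They then eliminate $n_p$ using $\alpha\sqrt{n_p}-n_pd\le\alpha^2/(4d)$, and sum a harmonic series.

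We prove a bound of the form $G_p(d)=O(\log T)/d$ directly. For this bound the right learning rate is of order $d$, which is known in advance. Moreover, the squared loss supplies this rate automatically, since the regret for predicting $p$ instead of $q$ carries a factor $q-p$. We therefore give each pair $(p,q)$ a weight that grows with this regret. A large excess bias makes one weight exponentially large, while randomizing between two neighboring grid points keeps the expected total weight from growing at all.

\subsection{Paper Organization}

Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:main} contains the entire proof of the theorem of Hu and Wu. Section~\ref{sec:opt} extends the argument to the optimal rate.

\subsection{Related Work}

\subsubsection{Earlier Proofs}

The predictor of \citet{hw} refines the framework of \citet{nrrx}. It calls the multi-scale expert algorithm of \citet{clw} and approximately solves a zero-sum game in every round. Its analysis represents a scoring rule by a convex function, smooths that function, and decomposes it into V-shaped rules \citep{lhsw,ucal}. Hu and Wu also give a shorter minimax argument, which uses the same decomposition and does not yield an efficient algorithm.

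The work closest to ours is \citet{oko}, which extends the guarantee, up to logarithmic factors, to comparators from a hypothesis class. It already combines multiplicative weights with the two-point randomization that we use. To handle all bounded proper losses, it proves a second-order bias bound, converts it to a square-root bound through a geometric grid of learning rates, and applies the V-shaped decomposition with a harmonic sum. Our proof covers only the original setting, but it needs neither the square-root bound nor the search over learning rates, and its potential has no rounding term.

The excess bias and the harmonic sum come from Hu and Wu. Our Lemma~\ref{lem:walk} is a finite counterpart of the V-shaped decomposition, which we prove by telescoping the definition of properness.

\subsubsection{Algorithmic Ideas}

The parts of our predictor are classical. \citet{fv} obtain calibration from pairwise regrets for the squared loss. Multiplicative weights on pairs are a standard tool for internal regret \citep{sl}, and our update has the form of the Prod rule of \citet{cms}. Randomizing across a sign change goes back to \citet{foster}; see also \citet{fh}. Choosing predictions so that a bettor's capital cannot grow is the idea of defensive forecasting \citep{vts}. The splitting of frequently used dyadic intervals in Section~\ref{sec:opt} appears in \citet{hmrz}, in the context of online multicalibration.

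\section{Preliminaries}
\label{sec:prelim}

We write $(x)_+=\max\{x,0\}$. A \emph{grid of spacing $h$} is a set of the form $(x+h\mathbb Z)\cap[0,1]$.

\subsection{Online Binary Prediction}

In round $t=1,\dots,T$, the predictor draws a prediction $p_t\in[0,1]$ and the adversary chooses a state $\theta_t\in\{0,1\}$. Both are then revealed. The adversary knows the history and the predictor's strategy, but not the current draw. That is, $p_t$ and $\theta_t$ are independent given the history.

For $p\in[0,1]$, let $n_p$ be the number of rounds with $p_t=p$, and let $\hat p$ be the average of $\theta_t$ over these rounds. If $n_p=0$, set $\hat p=p$. For $d\ge0$, let $G_p(d)=n_p(|\hat p-p|-d)_+$.

\subsection{Scoring Rules and Decision Loss}

A \emph{scoring rule} is a function $S:[0,1]\times\{0,1\}\to[0,1]$. We extend it to $y\in[0,1]$ by $S(p,y)=(1-y)S(p,0)+yS(p,1)$. It is \emph{proper} if $S(p,y)\le S(y,y)$ for all $p,y\in[0,1]$. The payoff of a decision maker who best responds to $p$ is such a rule. Recalibrating the value $p$ raises the total score by
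\[
L_S(p)=\sum_{t:\,p_t=p}\big(S(\hat p,\theta_t)-S(p,\theta_t)\big)=n_p\big(S(\hat p,\hat p)-S(p,\hat p)\big).
\]

\begin{definition}[\citealp{hw}]
The Calibration Decision Loss of the $T$ rounds is
\[
\CDL=\sup_S\ \frac1T\sum_p L_S(p),
\]
where $S$ ranges over all proper scoring rules with values in $[0,1]$.
\end{definition}

\section{Minimizing CDL with Pairwise Weights}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $T\ge2$ and $m=\lceil\sqrt T/\ln T\rceil$. Algorithm~\ref{alg:main} takes time polynomial in $T$ and, against every adversary, achieves
\[
\E[\CDL]\le\frac4m+\frac{16m(2+\ln m)\ln(m+1)}{T}=O\Big(\frac{\log T}{\sqrt T}\Big).
\]
\end{theorem}

Section~\ref{sec:walk} bounds the decision loss by the excess biases. Section~\ref{sec:alg} gives the algorithm, which keeps them small.

\subsection{Charging CDL to Excess Biases}
\label{sec:walk}

\begin{lemma}
\label{lem:walk}
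Let $P$ be a nonempty subset of a grid of spacing $h$, and let $\beta_j=\max_{p\in P}G_p(jh)$. Every proper scoring rule $S$ satisfies
\[
\sum_{p\in P}L_S(p)\le4\sum_{j=0}^{|P|-1}\beta_j .
\]
\end{lemma}

\begin{proof}
Let $g(p)=S(p,1)-S(p,0)\in[-1,1]$. For $u,v\in[0,1]$, the function $y\mapsto S(v,y)-S(u,y)$ is affine with slope $g(v)-g(u)$. By properness it is at most $0$ at $y=u$, so
\begin{equation}
\label{eq:step}
S(v,y)-S(u,y)\le\big(g(v)-g(u)\big)(y-u).
\end{equation}
At $y=v$ the left side is nonnegative, so $g$ is nondecreasing. The grid cuts $[0,1]$ into closed intervals $I$. Let $\Delta_I$ be the increase of $g$ across $I$. Then $\sum_I\Delta_I\le2$.

For each $p\in P$, walk from $p$ to $\hat p$, stopping at every grid point on the way. Along this walk, $n_pS(\cdot,\hat p)$ rises by $L_S(p)$ in total. Number the steps $j=0,1,\dots$. Step $j$ stays in one interval $I$ and starts at distance $|\hat p-p|-jh$ from $\hat p$. By \eqref{eq:step} with $y=\hat p$, it contributes at most $\Delta_IG_p(jh)\le\Delta_I\beta_j$.

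Now fix $I$. At most $|P|$ walks take a rightward step in $I$. They come from different grid points, so these steps have different numbers $j$. Since $\beta_0\ge\beta_1\ge\dots\ge0$, together they contribute at most $\Delta_I\sum_{j<|P|}\beta_j$. The same holds for the leftward steps. Summing over $I$ proves the lemma.
\end{proof}

\subsection{The Pairwise Weights Algorithm}
\label{sec:alg}

Let $r(p,q,\theta)=(\theta-p)^2-(\theta-q)^2\in[-1,1]$ be the squared-loss regret for predicting $p$ instead of $q$. For every real $c$, expanding the squares gives
\begin{equation}
\label{eq:identity}
r(p,q,\theta)=2(q-p)(\theta-c)+(c-p)^2-(c-q)^2.
\end{equation}

\begin{algorithm}[ht]
\caption{Pairwise weights.}
\label{alg:main}
Let $Q=\{0,\frac1m,\dots,1\}$, and set $w(p,q)=1$ for all $p,q\in Q$. In each round $t$:
\begin{enumerate}
\item Let $f(p)=\sum_q w(p,q)(q-p)$. Find neighboring points $a<b$ with $f(a)>0\ge f(b)$.
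\item Predict $p_t=b$ with probability $\frac{f(a)}{f(a)-f(b)}$, and $p_t=a$ otherwise.
\item Observe $\theta_t$. For every $q$, multiply $w(p_t,q)$ by $1+\frac14r(p_t,q,\theta_t)$.
\end{enumerate}
\end{algorithm}

The weights stay positive, so $f(0)>0>f(1)$ and Step 1 always succeeds. The probabilities in Step 2 make $f(p_t)$ have mean zero. The analysis consists of two applications of \eqref{eq:identity}.

\begin{lemma}
\label{lem:total}
Given any history, Step 3 does not increase the total weight in expectation.
\end{lemma}

\begin{proof}
Let $c=(a+b)/2$. Whichever of $a,b$ is drawn, $|c-p_t|\le|c-q|$ for every $q\in Q$. By \eqref{eq:identity}, the total weight therefore changes by
\[
\frac14\sum_q w(p_t,q)\,r(p_t,q,\theta_t)\le\frac12\sum_q w(p_t,q)(q-p_t)(\theta_t-c)=\frac12f(p_t)(\theta_t-c).
\]
Given the history and $\theta_t$, the factor $\theta_t-c$ is fixed and $f(p_t)$ has mean zero.
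\end{proof}

\begin{lemma}
\label{lem:growth}
Let $d$ be a positive integer multiple of the grid spacing, and suppose that $G_p(d)>0$. Then there is a grid point $q$ with $|q-p|=d$ such that the $T$ rounds multiply $w(p,q)$ by at least $\exp(d\,G_p(d)/2)$.
\end{lemma}

\begin{proof}
Since $|\hat p-p|>d$, there is a grid point $q$ between $p$ and $\hat p$ at distance $d$ from $p$. Let $x_t=\frac12(q-p)(\theta_t-q)$, so that $|x_t|\le d/2\le 1$. By \eqref{eq:identity} with $c=q$,
\[
1+\tfrac14r(p,q,\theta_t)=1+x_t+d^2/4\ \ge\ 1+x_t+x_t^2\ \ge\ e^{x_t}.
\]
Over the rounds with $p_t=p$, the exponents $x_t$ sum to $\frac12n_p(q-p)(\hat p-q)=d\,G_p(d)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be the final total weight. We have $W\ge w(0,0)=1$, and $\E[W]\le(m+1)^2$ by Lemma~\ref{lem:total}. Apply Lemma~\ref{lem:walk} with $P=Q$ and $h=1/m$. Lemma~\ref{lem:growth} gives $\beta_j\le(2m/j)\ln W$ for $j\ge1$, and $n_p\le T$ gives $\beta_0\le T/m+\beta_1$. Hence, on every run,
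\[
\CDL\le\frac4T\sum_{j=0}^m\beta_j\le\frac4m+\frac{8m\ln W}{T}\Big(1+\sum_{j=1}^m\frac1j\Big)\le\frac4m+\frac{8m(2+\ln m)\ln W}{T}.
\]
By Jensen's inequality, $\E[\ln W]\le2\ln(m+1)$, which gives the stated bound.

A round changes only the weights $w(p_t,\cdot)$ and the value $f(p_t)$, so it takes $O(m)$ arithmetic operations after an $O(m^2)$ initialization. Each update factor is an integer multiple of $1/(4m^2)$, so all numbers are rationals with $O(T\log T)$ bits.
\end{proof}

\section{Removing the Logarithmic Factor}
\label{sec:opt}

The logarithms above come from the number of grid points. We now create a fine grid point only after a coarser point next to it has been used many times, so that few fine points ever exist.

\begin{theorem}
\label{thm:opt}
For every $T\ge1$ and every adversary, Algorithm~\ref{alg:opt} achieves $\E[\CDL]=O(1/\sqrt T)$. It does not take $T$ as input, and it uses $O(\sqrt t)$ arithmetic operations in round $t$.
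\end{theorem}

For $k\ge1$, cut $[0,1]$ into $2^k$ equal intervals and let $Q_k$ be the set of their midpoints. We call $Q_k$ \emph{level $k$}. It is a grid of spacing $2^{-k}$, and different levels are disjoint.

\begin{algorithm}[ht]
\caption{Pairwise weights on an adaptive grid.}
\label{alg:opt}
To \emph{activate} $p\in Q_k$, create the weights $w(p,q)=(q-p)^{-2}$ for $q\in Q_k\setminus\{p\}$.

Begin by activating both points of $Q_1$. In each round $t$:
\begin{enumerate}
\item Run Steps 1--3 of Algorithm~\ref{alg:main}, where $p$ ranges over the active points, $q$ ranges over the other points in the level of $p$, and $a,b$ are consecutive active points.
\item If $p_t\in Q_k$ has now been predicted $4^k$ times, deactivate it and freeze its weights. Activate the two points $p_t\pm2^{-k-2}$ of $Q_{k+1}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The intervals of the active points always tile $[0,1]$. The leftmost active point is thus leftmost in its level, so $f$ is positive there. Likewise $f$ is negative at the rightmost active point, so $a$ and $b$ exist. Let $c$ be the common endpoint of their intervals. Each of $a,b$ is a closest point to $c$ in its own level, so the proof of Lemma~\ref{lem:total} holds with this $c$. The proof of Lemma~\ref{lem:growth} holds within each level without change.

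\emph{Counting points.}
Let $P_k\subseteq Q_k$ be the points activated by the end of round $T$. A split at level $k$ uses up $4^k$ rounds and creates two points of level $k+1$. Therefore
\begin{equation}
\label{eq:count}
\sum_{k\ge1}4^k|P_k|\le8+8T\le16T.
\end{equation}
In particular $|P_k|\le16T/4^k$, and $P_k$ is empty unless $2^k\le4\sqrt T$. Activating a point of level $k$ adds weight at most $2\cdot4^k\sum_{j\ge1}j^{-2}\le4\cdot4^k$. By \eqref{eq:count} and Lemma~\ref{lem:total}, the final total weight $W$, including frozen weights, satisfies $\E[W]\le64T$.

\emph{Bounding one level.}
Suppose that $P_k$ is nonempty, and define $\beta_j$ as in Lemma~\ref{lem:walk} with $P=P_k$ and $h=2^{-k}$. Let $p\in P_k$ and $d=j2^{-k}$ with $j\ge1$. If $G_p(d)>0$, then Lemma~\ref{lem:growth} gives $W\ge d^{-2}\exp(d\,G_p(d)/2)$. Since $\ln z\le8z^{1/8}$,
\[
G_p(d)\le\frac2d\ln(Wd^2)\le16\,W^{1/8}d^{-3/4}.
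\]
Thus $\beta_j\le16\,W^{1/8}2^{3k/4}j^{-3/4}$ for $j\ge1$. Also $\beta_0\le2^k+\beta_1$, because $n_p\le4^k$. Using $\sum_{j=1}^Nj^{-3/4}\le4N^{1/4}$, we get
\[
\sum_{j=0}^{|P_k|-1}\beta_j\le2^k+2\sum_{j=1}^{|P_k|}\beta_j
\le2^k+128\,W^{1/8}2^{3k/4}|P_k|^{1/4}
\le2^k+256\,W^{1/8}T^{1/4}2^{k/4}.
\]

\emph{Summing over levels.}
Both terms grow geometrically in $k$, and $2^k\le4\sqrt T$. Applying Lemma~\ref{lem:walk} to each level gives, on every run,
\[
T\cdot\CDL=O\big(\sqrt T+W^{1/8}T^{3/8}\big).
\]
By Jensen's inequality, $\E[W^{1/8}]\le(64T)^{1/8}$. Hence $\E[\CDL]=O(1/\sqrt T)$.

Finally, the levels reached by round $t$ contain $O(\sqrt t)$ points in total. A round scans the active points and computes the weights and the value of $f$ for at most three of them. This takes $O(\sqrt t)$ operations.
\end{proof}

\begin{remark}
The following argument of \citet{hw} shows that this rate is optimal. Let the states be independent fair coins, and let $S$ pay $1$ when the rounded prediction equals the state and $0$ otherwise. Any predictor earns $T/2$ in expectation. By properness, the recalibrated predictions earn at least as much as the better of the constant predictions $0$ and $1$. That amount is $T/2+|\sum_t\theta_t-T/2|$, whose expectation is $T/2+\Omega(\sqrt T)$.
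\end{remark}

\end{document}
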